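\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\diag}{diag}
\def \E{\mathbf{E}}
\def \e{\epsilon}

\newtheorem{theorem}{\scshape \mdseries Theorem}[section]
\newtheorem{lemma}[theorem]{\scshape \mdseries Lemma}
\newtheorem{coro}[theorem]{\scshape \mdseries Corollary}

\begin{document}

\title{\sf A Short Proof of the Restricted Isometry Property for Random Symmetric Bernoulli Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}\ \
A sparse vector can be recovered from few linear measurements when the measurement matrix has the restricted isometry property.
Fan, Huang and Zhu stated that $O(k\log(N/k))$ rows of an $N\times N$ random symmetric Bernoulli matrix have this property of order $k$, with exponentially small failure probability.
We give a self-contained proof of about one page, with explicit constants.
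A change of signs reduces both tails of the distortion to one exponential moment, and one Gaussian integral bounds that moment.
The same estimate yields their concentration inequality with its exact constants.
We also show that the product formula behind the original argument is false.

\section{Introduction}
Compressed sensing \cite{crt,donoho} studies how to reconstruct $x\in\mathbb{R}^N$ from $b=\Phi x$, where $\Phi$ has size $n\times N$ and $n<N$.
The signal is assumed to be {\it $k$-sparse}, that is, to have at most $k$ nonzero coordinates, and the usual decoder is
$$\min\|v\|_1 \mbox{~~subject to~~} \Phi v=b. \eqno(1.1)$$
Its success is guaranteed by the {\it Restricted Isometry Property} (RIP).
With order $k$ and constant $\delta\in(0,1)$, this property requires every $k$-sparse $x$ to satisfy
$$(1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2. \eqno(1.2)$$

For a matrix of independent signs, RIP is proved in two stages.
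Achlioptas \cite{ach} showed that $\|\Phi x\|_2^2$ is concentrated for each fixed $x$, and Baraniuk, Davenport, DeVore and Wakin \cite{bar} passed to all sparse vectors by a covering argument.

Fan, Huang and Zhu \cite{fhz} proposed a symmetric model.
Let $r_{ij}$, $1\le i\le j\le N$, be independent and uniform on $\{-1,1\}$, and put $r_{ji}=r_{ij}$.
The {\it partial random symmetric Bernoulli matrix} $R$ consists of $n$ prescribed rows of $(r_{ij})$.
After permuting rows and columns simultaneously, we may assume that these are rows $1,\ldots,n$.
The main theorem of \cite{fhz}, Theorem 2.4 there, asserts RIP for $\Phi=n^{-1/2}R$.
The argument factors $\E\exp(h\|Rx\|_2^2)$ over the rows, imports two moment estimates from \cite{ach}, one for each tail, and then applies \cite{bar}.
This factorization fails already for three rows; see Section 4.
The sequel \cite{fhz2} studies more general entries asymptotically, one support at a time, and quotes the quantitative theorem from \cite{fhz}.

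A valid route is to regard $\|Rx\|_2^2$ as a quadratic form in the independent signs, estimate two norms of its matrix, and apply the Hanson--Wright inequality.
The work then lies in that inequality, which covers arbitrary indefinite forms.
Rudelson and Vershynin \cite{rv} prove it by decoupling, Gaussian comparison and diagonalization; see \cite{dgo} for a shorter proof and \cite{sk2} for a sharp version.
For the upper tail of a positive semidefinite form there is a much quicker argument, given by Hsu, Kakade and Zhang \cite{hkz}, and this is the work closest to ours.
It does not bound the lower tail, which receives a separate proof even in the recent elementary treatment \cite{gp} of independent rows.

\section{Our contribution}
We observe that for $R$ the lower tail needs no estimate of its own, and that in the upper tail all the dependence between rows costs only a factor independent of $n$ and $N$.
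Thus the proof needs neither independence of the rows nor a general concentration theorem.

The devices we use are classical.
Lemma 2.1 rests on the positivity argument behind Griffiths' first inequality \cite{gri,ks}.
Moment expansions with nonnegative terms have been used for random projections in \cite{ach,bor,sk1}.
Lemma 2.2 linearizes a square by an auxiliary Gaussian, as in \cite{in,hkz,gp}.
The covering argument is that of \cite{bar}, in the form given in \cite{ver}.
What we add is their combination for the symmetric model, and every step is proved below.

Logarithms are natural. Fix a unit vector $x\in\mathbb{R}^N$. Since $r_{ij}^2=1$, its distortion is
$$X:=\|Rx\|_2^2-n=2\sum_{i=1}^n\ \sum_{1\le j<l\le N}x_jx_l\,r_{ij}r_{il}. \eqno(2.1)$$

\begin{lemma}
For every $t\ge0$, we have $\E e^{-tX}\le\E e^{tX}$.
\end{lemma}

\begin{lemma}
If $0<\lambda<1$ and $t=\frac{\lambda}{2(1+\lambda)}$, then
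$$\E e^{t\|Rx\|_2^2}\le\frac{(1+\lambda)^{n/2}}{\sqrt{1-\lambda^2}}.$$
\end{lemma}

The numerator is the exact value for a matrix with independent standard Gaussian entries.
The two lemmas give the main theorem.

\begin{theorem}
Let $0<\delta<1$ and $1\le k\le N$. The matrix $\Phi=n^{-1/2}R$ has RIP of order $k$ with constant $\delta$, except with probability at most
$$2(32N/k)^k e^{-\delta^2n/24}. \eqno(2.2)$$
In particular, put $c_1=\delta^2/288$ and $c_2=\delta^2/48$.
If $k\le N/2$ and $n\ge c_1^{-1}k\log(N/k)$, then RIP holds with probability at least $1-2e^{-c_2n}$.
\end{theorem}

The customary condition $k\le N/2$ is not written in \cite{fhz}.
Example 2 shows that it removes only a degenerate range in which the assertion is false.

The other two results of that paper, \cite[Theorem 2.2 and Corollary 2.3]{fhz}, are not needed for Theorem 2.3.
Their original proofs also use the false factorization, so we derive them from our lemmas, with unchanged constants.
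The variable $S$ of \cite{fhz} equals $(X+n)/N$.

\begin{theorem}
For every $\e>0$ and either choice of sign,
$$\Pr[\pm X>\e n]<\exp\left(-\frac n2\left(\frac{\e^2}{2}-\frac{\e^3}{3}\right)\right).$$
\end{theorem}

\begin{coro}
Fix $m\ge2$ points of $\mathbb{R}^N$. Let $\beta>0$, and let $0<\e<3/2$, so that $\e^2/2-\e^3/3>0$.
If $n\ge\frac{4+2\beta}{\e^2/2-\e^3/3}\log m$, then with probability at least $1-m^{-\beta}$ all pairs $u,v$ of these points satisfy
$$(1-\e)\|u-v\|_2^2\le\|\Phi u-\Phi v\|_2^2\le(1+\e)\|u-v\|_2^2.$$
\end{coro}

Cand\`es \cite{can} proved that if $\Phi$ has RIP of order $2k$ with $\delta<\sqrt2-1$, then (1.1) recovers every $k$-sparse vector exactly.
So Theorem 2.3 with $\delta=2/5$ gives exact recovery with probability at least $1-2e^{-n/300}$, provided that $k\le N/4$ and $n\ge3600\,k\log(N/(2k))$.

\section{Proofs}
\noindent{\bf Proof of Lemma 2.1.}
Write $x_j=\sigma_j|x_j|$ with $\sigma_j=\pm1$.
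The symmetric matrix $(\sigma_i\sigma_jr_{ij})$ has the same distribution as $(r_{ij})$, and
$\sum_j\sigma_i\sigma_jr_{ij}|x_j|=\sigma_i(Rx)_i$ for $i\le n$.
Hence we may assume that all $x_j\ge0$.
By (2.1), every power $X^p$ is then a combination of products of independent signs with nonnegative coefficients.
Each such product, with repeated factors allowed, has mean $0$ or $1$. So $\E X^p\ge0$, and
$$\E e^{-tX}=\sum_{p\ge0}\frac{(-t)^p}{p!}\E X^p\le\sum_{p\ge0}\frac{t^p}{p!}\E X^p=\E e^{tX}.\eqno\blacksquare$$

\noindent{\bf Proof of Lemma 2.2.}
Let $g$ be a standard Gaussian vector in $\mathbb{R}^n$, independent of $R$, and set $g_i=0$ for $i>n$.
In terms of the independent signs,
$$\langle g,Rx\rangle=\sum_i g_ix_i\,r_{ii}+\sum_{i<j}(g_ix_j+g_jx_i)\,r_{ij}.$$
The squares of the coefficients add up to
$$\|g\|_2^2+\sum_{i\ne j}g_ig_jx_ix_j=g^T(I+H)g,$$
where $y=(x_1,\ldots,x_n)^T$ and $H=yy^T-\diag(y_i^2)$.
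Applying $\cosh u\le e^{u^2/2}$ to each sign, we obtain
$$\E e^{t\|Rx\|_2^2}=\E_g\E_R\,e^{\sqrt{2t}\langle g,Rx\rangle}\le\E_g\,e^{t\,g^T(I+H)g}=\frac{(1+\lambda)^{n/2}}{\sqrt{\det(I-\lambda H)}}.$$
The last step is the Gaussian integral for the matrix $I-2t(I+H)=(I-\lambda H)/(1+\lambda)$, which is positive definite because $H\preceq yy^T\preceq I$.
Finally $I-\lambda H=D-\lambda yy^T$ with $D=\diag(1+\lambda y_i^2)\succeq I$, so
$$\det(I-\lambda H)=(\det D)(1-\lambda y^TD^{-1}y)\ge(1+\lambda\|y\|_2^2)(1-\lambda\|y\|_2^2)\ge1-\lambda^2.$$
\hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Theorem 2.3.}
By Markov's inequality and the two lemmas, for all $\e>0$, $0<\lambda<1$ and either sign,
$$\Pr[\pm X>\e n]\le\frac{e^{-nF/2}}{\sqrt{1-\lambda^2}},\qquad F:=\frac{\lambda(1+\e)}{1+\lambda}-\log(1+\lambda). \eqno(3.1)$$
Take $\lambda=\e=\delta/2$. Then $F=\e-\log(1+\e)\ge\e^2/2-\e^3/3\ge\delta^2/12$, and so
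$$\Pr\left[\,\big|\|\Phi x\|_2^2-1\big|>\delta/2\,\right]\le\frac{4}{\sqrt3}\,e^{-\delta^2n/24}. \eqno(3.2)$$

For each set $T$ of $k$ coordinates, choose a maximal set $\mathcal N_T$ of unit vectors in $\mathbb{R}^T$ with mutual distances greater than $1/4$.
The balls of radius $1/8$ around them are disjoint and lie in a ball of radius $9/8$, so $|\mathcal N_T|\le9^k$.
Let $\Phi_T$ consist of the columns indexed by $T$, and let $B=\Phi_T^T\Phi_T-I$.
Choose a unit vector $v$ for which $|v^TBv|$ equals the operator norm $\|B\|$.
By maximality, some $z\in\mathcal N_T$ has $\|v-z\|_2\le1/4$. Then
$$\|B\|\le|z^TBz|+|(v-z)^TB(v+z)|\le\big|\|\Phi z\|_2^2-1\big|+\tfrac12\|B\|.$$
Thus (1.2) holds unless the event in (3.2) occurs at a point of some $\mathcal N_T$.
There are at most $\binom Nk9^k\le(9eN/k)^k$ such points.
Since $9e\cdot2/\sqrt3<32$, the union bound gives (2.2).
If $k\le N/2$ and $k\log(N/k)\le c_1n$, then $(32N/k)^k\le(N/k)^{6k}\le e^{\delta^2n/48}$, which proves the second assertion.
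\hfill$\blacksquare$

\medskip
The main theorem is now proved. The rest of this section serves only to recover the exact constants in Theorem 2.4 and Corollary 2.5.

\medskip
\noindent{\bf Proof of Theorem 2.4.}
Put $\psi=\e^2/2-\e^3/3$, $u=n\psi/2$ and $P=\Pr[\pm X>\e n]$. We must show that $P<e^{-u}$.

{\it Case 1: $u\le5/4$.}
The sets $\{i,j\}$ and $\{i,l\}$ in (2.1) meet exactly in $i$, so different terms involve different pairs of independent signs.
The products $r_{ij}r_{il}$ are therefore centered and orthonormal.
Hence $\E X=0$ and $\E X^2=4n\sum_{j<l}x_j^2x_l^2\le2n$.
Markov's inequality for $(\pm X+2/\e)^2$, which is Cantelli's argument, gives
$$P\le\frac{2n+4/\e^2}{(\e n+2/\e)^2}=\frac1{1+n\e^2/2}.$$
This settles $u\le0$. For $0<u\le5/4$ we have $1+n\e^2/2>1+2u\ge e^u$, by convexity and $e^{5/4}<7/2$.

{\it Case 2: $u>5/4$.}
Take $\lambda=\min(\e,1/2)$ in (3.1). We claim that
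$$F\ge\left(1+\tfrac{12}{25}\lambda^2\right)\psi. \eqno(3.3)$$
For $\e\le1/2$, the inequality $(1+\e)(1-2\e/3)\le25/24$ gives
$$F-\psi=\int_0^\e\frac{s^3}{1+s}\,ds\ge\frac{\e^4}{4(1+\e)}\ge\frac{6}{25}\e^4\left(1-\frac{2\e}3\right)=\frac{12}{25}\e^2\psi.$$
For $\e>1/2$, the left side of (3.3) has derivative $1/3$ in $\e$, and the right side has derivative $\frac{28}{25}(\e-\e^2)\le\frac7{25}<\frac13$.
This proves (3.3), and consequently $nF/2>u+\frac35\lambda^2$.
On the other hand, $\lambda\le1/2$ implies
$$-\frac12\log(1-\lambda^2)\le\frac{\lambda^2}2+\frac{\lambda^4}{4(1-\lambda^2)}\le\frac7{12}\lambda^2<\frac35\lambda^2.$$
So (3.1) yields $P<e^{-u}$.
\hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Corollary 2.5.}
Apply Theorem 2.4, with both signs, to the normalized difference of each pair of distinct points.
The total failure probability is at most $m(m-1)m^{-2-\beta}<m^{-\beta}$.
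\hfill$\blacksquare$

\section{Examples}
Numerical recovery experiments for $R$ can be found in \cite{fhz}.
Here we give two exact computations that justify our comments on that paper. Neither is used in the proofs.

\medskip
\noindent{\bf Example 1.}
Let $Z=Rx$. After rescaling $h$, \cite[Lemma 2.1]{fhz} asserts that $\E\prod_{i=1}^ne^{hZ_i^2}=(\E e^{hZ_1^2})^n$.
Take $n=3$, $N=4$ and $x=(1,1,1,0)^T/\sqrt3$, and let $A_i$ be the event $r_{i1}=r_{i2}=r_{i3}$.
Then $Z_i^2$ equals $3$ on $A_i$ and $1/3$ otherwise.
For one, two or three of these events to occur, respectively $3$, $5$ or $6$ independent signs must agree.
The probabilities are $1/4$, $1/16$ and $1/32$, whereas independence would give $1/64$ for the last one.
Expanding the product, we find
$$\E\prod_{i=1}^3e^{hZ_i^2}-\left(\E e^{hZ_1^2}\right)^3=\frac{(e^{3h}-e^{h/3})^3}{64},$$
which is nonzero for every $h\ne0$.
The argument in \cite{fhz} changes the signs of individual rows, and this destroys the symmetry of the remaining block.
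Our Lemma 2.1 changes rows and columns together.

\medskip
\noindent{\bf Example 2.}
For $k=N$ the condition $n\ge c_1^{-1}k\log(N/k)$ always holds, although $\Phi$ has a nonzero kernel. So some restriction on $k$ is necessary.
In fact the whole range $k>N/2$ is degenerate.
Decreasing $c_1$ only weakens the theorem, so let $\gamma:=1-2c_1-\delta^2>0$, and suppose that $N/2<k\le N$ satisfies the condition.
Then $c_1n\ge k(1-k/N)\ge(N-k)/2$, and $N\ge n+1$ gives $(k-1)/n\ge1-2c_1$.

If $k>n$, RIP fails surely.
Otherwise fix $k$ columns $T$, and let $W$ be the sum of the squared entries of $\Phi_T^T\Phi_T-I$.
The orthonormality noted in Case 1 gives $\E W=k(k-1)/n$.
We always have $W\le k^2$, and RIP forces $W\le\delta^2k$.
Hence RIP fails with probability at least $\gamma/k\ge\gamma/n$.
For any $c_2>0$, this exceeds $2e^{-c_2n}$ once $n$ is large.

\section{Conclusion}
The squared coordinates of $Rx$ need not be independent, and their exponential moments need not factor.
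Nevertheless, the restricted isometry and concentration theorems of Fan, Huang and Zhu hold.
They follow from two facts: the distortion has nonnegative moments, and the covariance $I+H$ of $Rx$ is a rank-one perturbation of a diagonal matrix.
The first makes a separate lower-tail estimate unnecessary, and the second reduces the upper tail to an elementary determinant.

\end{document}
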